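# Lower Bounds for First Order Methods on Least Favorable Compressed Sensing Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maleki and Baraniuk proved that constant amplitude coefficients are least favorable for approximate message passing (AMP), and observed the same in simulations of iterative soft thresholding (IST) and FISTA. We determine how slow these algorithms are on such signals near the $\ell_1$ phase transition. We assume noiseless Gaussian measurements, the large system limit, a constant stable step, and the best fixed tuning parameter. Let the undersampling ratio $\delta$ tend to zero at critical sparsity. Up to factors $\delta^{o(1)}$, reaching relative mean square error $\alpha$ takes $\delta^{-\gamma}$ iterations of AMP, $\delta^{-1-3\gamma/2}$ of IST and $\delta^{-1/2-3\gamma/4}$ of FISTA, where $\gamma=(\alpha^{-1/2}-1)^2$. Every fixed distribution with non-constant amplitude has strictly smaller exponents. At any fixed $\delta$ and critical sparsity, all three algorithms need $\exp(\Theta(1/\alpha))$ iterations on constant amplitudes, against a power of $1/\alpha$ on Gaussian amplitudes. For small fixed $\delta$ we find the exact exponent of IST.**

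## I. First order methods for LASSO

### A. The problem

Let $y=Ax_o$, where $A\in\mathbb R^{n\times N}$ has iid $N(0,1/n)$ entries and $n/N\to\delta\in(0,1)$. The entries of $x_o$ are iid and independent of $A$. Each is drawn from a distribution $G$ with probability $\epsilon$ and is zero otherwise. We normalize $\mathbb E_GX^2=1$. The LASSO estimates $x_o$ by minimizing
$$\tfrac12\|y-Ax\|_2^2+\lambda\|x\|_1 .$$

### B. IST and FISTA

Let $\eta(x;\theta)=\mathrm{sign}(x)(|x|-\theta)_+$. Both algorithms start at $x^{-1}=x^0=0$ and iterate
$$x^{t+1}=\eta\big(z^t+sA^*(y-Az^t);\,s\lambda\big).$$
IST [2] takes $z^t=x^t$. FISTA [3], in the form studied in [1], takes $z^t=x^t+\frac{t-1}{t+2}(x^t-x^{t-1})$. The step is $s=s_0(1+\delta^{-1/2})^{-2}$ with $s_0\in(0,1)$ fixed. Thus $s\|A\|_{op}^2\le1$ with probability tending to one.

### C. AMP

AMP [4] uses a unit step and adds the Onsager term to the residual. It soft thresholds at $\theta$ times the effective noise level. Its limiting error follows state evolution [4], [5], which we recall in Section IV-G.

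## II. Limitations of the known rates

Let $Z\sim N(0,1)$ and
$$M(\epsilon,\theta)=\epsilon(1+\theta^2)+(1-\epsilon)\,\mathbb E\,\eta(Z;\theta)^2 .$$
The $\ell_1$ phase transition is the sparsity $\epsilon_c$ that solves $\min_\theta M(\epsilon_c,\theta)=\delta$ [4]. We write
$$\epsilon=(1-\Delta)\epsilon_c,\qquad H=\delta/\epsilon_c .$$

For $\Delta>0$, AMP converges geometrically [4], and its slowest coefficient distribution has constant amplitude [1, Theorem III.4]. For IST and FISTA, [1] shows that no other distribution can be least favorable, and leaves the speed comparison as an empirical finding. It does not say how slow the hardest problems are.

Later work gives upper bounds that deteriorate at the transition. Oymak, Recht and Soltanolkotabi [6] study projected gradient descent with $\|x_o\|_1$ known. Their guarantee is of order $\delta^{-1}\Delta^{-2}$ iterations per digit. Their lower bound is of order $\delta^{-1}$ and does not grow as $\Delta\to0$. Roulet, Boumal and d'Aspremont [7] bound restarted methods from above through a sharpness constant. The lower bounds of [8] cover all first order methods, so they are governed by the Bayes denoiser rather than by soft thresholding. Mimura [9] describes the iterates of IST by a generating functional analysis.

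More is known about the LASSO minimizer itself. Using the cavity method, Ramezanali, Mitra and Sengupta [10] predicted that its error at the transition is of order $1/\log(1/\lambda)$ when $G$ has a gap around zero. Lemma IV.7 below is a rigorous one-sided form of their prediction. Rigorous risk expansions that depend on the mass of $G$ near zero appear in [11].

We know of no earlier matching bounds for the running time of IST or FISTA near the transition. A lower bound requires more than a nearly flat direction of the objective, because the iterates might avoid that direction. Our main task is to prove that they follow it.

## III. Main contributions

Define
$$\mathrm{err}_t=\limsup_{N\to\infty}\frac{\mathbb E\|x^t-x_o\|_2^2}{\mathbb E\|x_o\|_2^2}.$$
As in [1], the time to converge is $t(\alpha)=\inf\{t_0:\mathrm{err}_t\le\alpha\text{ for all }t>t_0\}$. We let $T$ be the infimum of $t(\alpha)$ over the tuning parameter, which is $\lambda>0$ for IST and FISTA and $\theta\ge0$ for AMP. The tuning may depend on the problem instance and on $\alpha$.

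The distribution $G$ is fixed. It enters our bounds through its smallest amplitude
$$a=\operatorname{ess\,inf}_G|X|\in[0,1].$$
Note that $a=1$ exactly when $G$ has constant amplitude.

We consider two regimes, each with a large parameter $\Lambda$. In both, $\Delta=e^{-\gamma_0\Lambda}$ for a fixed $\gamma_0\in(0,\infty]$. The case $\gamma_0=\infty$ is critical sparsity.

| Regime | Fixed | Limit | $\Lambda$ | $\gamma$ |
|---|---|---|---|---|
| I | $\alpha\in(0,1)$ | $\delta\to0$ | $\log(1/\delta)$ | $\min\{\gamma_0,\ (a/\sqrt\alpha-1)_+^2\}$ |
| II | $\delta\in(0,1)$ | $\alpha\to0$ | $1/\alpha$ | $\min\{\gamma_0,\ a^2H/2\}$ |

Put $K=e^{\gamma\Lambda}$. We write $X\lesssim Y$ when $X\le Ye^{o(\Lambda)}$, and $X\approx Y$ when also $Y\lesssim X$. The $o(\Lambda)$ terms never depend on the tuning parameter.

**Theorem III.1.** *In both regimes and for every $G$,*
$$T_{\rm AMP}\lesssim K,\qquad T_{\rm IST}\lesssim s^{-1}K^{3/2},\qquad T_{\rm FISTA}\lesssim s^{-1/2}K^{3/4}.$$

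Our main result is that constant amplitudes attain all three bounds under heavy undersampling.

**Theorem III.2.** *In Regime I, if $G$ has constant amplitude, then*
$$T_{\rm AMP}=\delta^{-\gamma+o(1)},\qquad T_{\rm IST}=\delta^{-1-3\gamma/2+o(1)},\qquad T_{\rm FISTA}=\delta^{-1/2-3\gamma/4+o(1)}.$$

At critical sparsity, $\gamma$ is strictly smaller whenever $a<1$. So in Regime I, at every fixed accuracy and for each algorithm, constant amplitudes are harder than any other fixed amplitude distribution by a power of $1/\delta$.

When $\gamma_0\le(\alpha^{-1/2}-1)^2$, the three times in Theorem III.2 are $\approx\Delta^{-1}$, $\delta^{-1}\Delta^{-3/2}$ and $\delta^{-1/2}\Delta^{-3/4}$. This gives the exact rate at which each algorithm slows down near the transition.

**Theorem III.3.** *Consider Regime II.*

*(i) For every $\delta\in(0,1)$ and every $G$ with $a>0$,*
$$T_{\rm AMP}\approx K,\qquad T_{\rm IST}\gtrsim K^{1/2},\qquad T_{\rm FISTA}\gtrsim K^{1/4}.$$

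*(ii) There is an absolute constant $\delta_*>0$ such that $T_{\rm IST}\approx K^{3/2}$ whenever $\delta\le\delta_*$ and $G$ has constant amplitude.*

At critical sparsity, Theorems III.1 and III.3 have the following consequences as $\alpha\to0$.

- On constant amplitudes, AMP needs $e^{(H/2+o(1))/\alpha}$ iterations. The geometric convergence mentioned in [1] therefore has no counterpart at the transition, even at a polynomial rate. FISTA is exponentially faster than AMP on this problem.
- For $\delta\le\delta_*$, IST needs $e^{(3H/4+o(1))/\alpha}$ iterations on constant amplitudes, and exponentially fewer on every $G$ with $a<1$.
- For every $\delta$, both IST and FISTA are exponentially slower on constant amplitudes than on any $G$ with $a^2<1/3$. This covers the four competing ensembles in [1, Table II], which have $a^2=1/10.6,\ 1/160.6,\ 0,\ 0$.

These statements compare tuned times at each accuracy. The order in [1, Definition III.1] is stronger, since it uses one parameter for all accuracies, and we do not claim it. The statements about AMP follow directly from state evolution and are included for comparison.

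## IV. Proofs of the main results

### A. Gaussian comparison

Let $\tau>0$ minimize $M(\epsilon_c,\cdot)$, and put $\omega=\sqrt H/\tau$. Define
$$m(\theta)=\frac{M(\epsilon_c,\theta)}{\epsilon_c},\qquad \ell=\sqrt m,\qquad D(\theta)=1+\frac{1-\epsilon_c}{\epsilon_c}\,\mathbb P(|Z|>\theta).$$
Differentiation gives $m''=2D$ and $D=m-\theta m'/2$. Hence $m(\tau)=D(\tau)=H$. For $d=\theta-\tau\ge0$ we obtain
$$m\ge H+d^2,\qquad \ell'\le d\sqrt H,\qquad D/\ell=\ell-\theta\ell'. \tag{1}$$

The equation $m'(\tau)=0$ reads $\epsilon_c\tau=(1-\epsilon_c)\mathbb E(|Z|-\tau)_+$. Together with $\mathbb E(|Z|-\tau)_+^2\le\frac2\tau\mathbb E(|Z|-\tau)_+$, it gives $\tau^2+1\le H\le\tau^2+3$. It also gives $H\sim2\log(1/\delta)$ and $\omega\to1$ as $\delta\to0$.

We generate $x_o$ in two stages. Each index joins a set $S$ with probability $\epsilon_c$. On $S$, the entries are copies of a variable $X$ that is zero with probability $\Delta$ and has law $G$ otherwise. Let $k=|S|$ and
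$$\langle u,v\rangle=k^{-1}\sum_iu_iv_i,\qquad \|u\|^2=\langle u,u\rangle .$$
Let $b_i$ be the sign of $x_{o,i}$ on $S$, with the sign of zero taken as $1$, and let $b_i=0$ elsewhere. Then $\|b\|=1$. Set
$$\beta(e)=-\langle b,e\rangle,\qquad e^t=x^t-x_o,\qquad r=\sqrt{\alpha(1-\Delta)} .$$

*Convention.* The limit $N\to\infty$ is taken first. Statements about random quantities hold with probability tending to one, up to vanishing additive errors. For fixed $\delta,\alpha,\lambda$, each proof uses finitely many such statements and a bounded number of iterations.

Since $\|x^t\|_2\le C_t(1+\|A\|_{op})^{2t}\|x_o\|_2$, the variables $\|e^t\|_2^2/N$ are uniformly integrable. Thus $\|e^t\|\le r$ implies $\mathrm{err}_t\le\alpha$. Conversely, $\|e^t\|\ge\rho$ for a constant $\rho>\sqrt\alpha$ implies $\mathrm{err}_t>\alpha$.

Up to an additive constant, the LASSO objective at $x_o+e$, divided by $k\lambda$, is the convex function
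$$U(e)=\frac{\|Ae\|^2}{2\lambda}+L(e)+Q(e)+\frac{\lambda\omega^2}{2},$$
where
$$L(e)=\langle b,e\rangle+\frac1k\sum_{i\notin S}|e_i|,\qquad Q(e)=\frac2k\sum_{i\in S}(-b_ie_i-|x_{o,i}|)_+ .$$

We use Gordon's comparison inequality and its convex converse.

**Theorem IV.1** ([12, Theorem 3]). *Let the matrix $\mathsf G$ and the vectors $g,g'$ have iid standard normal entries. For compact sets $\mathcal C,\mathcal D$ and continuous $f$, define*
$$\Phi=\min_{e\in\mathcal C}\max_{u\in\mathcal D}\ u^*\mathsf Ge+f(e,u),$$
$$\hat\Phi=\min_{e\in\mathcal C}\max_{u\in\mathcal D}\ \|e\|_2\,u^*g'-\|u\|_2\,e^*g+f(e,u).$$
*Then $\mathbb P(\Phi<c)\le2\mathbb P(\hat\Phi\le c)$ for all $c$. If the sets are convex and $f$ is convex-concave, then also $\mathbb P(\Phi>c)\le2\mathbb P(\hat\Phi\ge c)$.*

Condition on $(x_o,S)$ and write $\frac12\|Ae\|_2^2=\max_u(u^*Ae-\frac12\|u\|_2^2)$, with $u$ in a large ball. The auxiliary objective $\hat U$ is then $U$ with $\|Ae\|$ replaced by $(\|e\|-\langle g,e\rangle/\sqrt H)_+$. We obtain two rules for compact sets of bounded $\|\cdot\|$-radius that depend only on $(x_o,S)$.

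1. A uniform lower bound on $\hat U$ by a continuous function not involving $g$ also holds for $U$.
2. On a convex set, an upper bound on $\min\hat U$ also holds for $\min U$.

Let $h_\theta$ equal $g-\theta b$ on $S$ and $\eta(g;\theta)$ off $S$. By the law of large numbers,
$$\|h_\theta\|=\ell(\theta),\qquad\langle g,h_\theta\rangle=D(\theta),\qquad\beta(h_\theta)=\theta .$$

We have $\theta L(e)\ge\langle g-h_\theta,e\rangle$, with equality for positive multiples of $h_\theta$. We also have $u_+^2/(2\lambda)\ge u\sqrt H/\theta-\lambda H/(2\theta^2)$, with equality at $u=\lambda\sqrt H/\theta$. Therefore
$$\hat U(e)\ge\frac{\lambda H}{2}(\tau^{-2}-\theta^{-2})+\frac{\sqrt H\|e\|-\langle h_\theta,e\rangle}{\theta}+Q(e). \tag{2}$$
In particular, on the ball $\|e\|\le\rho$,
$$U(e)\ge V(\rho,\theta):=\frac{\lambda H}{2}(\tau^{-2}-\theta^{-2})-\rho\,\frac{\ell(\theta)-\sqrt H}{\theta}. \tag{3}$$

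### B. The shape of the objective

Define
$$\Gamma(\rho)=\frac H2\Big(\frac a\rho-1\Big)_+^2,\qquad q(\rho)=e^{-\Gamma(\rho)}+2\Delta,$$
$$\pi(\rho)=\mathbb P\big(\tau+Z\ge1+|X|\sqrt H/\rho\big),\qquad\psi(\rho)=\frac{\rho\,\pi(\rho)}{2H}.$$
The event $X=0$ gives $\pi(\rho)\ge\Delta/7$. Suppose that $\rho/\sqrt\alpha$ tends to a positive constant. Restricting to $|X|\le a+\xi$, using Gaussian tail asymptotics and then letting $\xi\to0$ gives $\pi(\rho)\gtrsim e^{-\Gamma(\rho)}$. Hence, in both regimes,
$$\psi(\rho)\gtrsim q(\rho),\qquad q(r)\approx1/K. \tag{4}$$

The next three lemmas show that $U$ has a narrow valley, and bound its height at distance $\rho$ from the origin.

**Lemma IV.2.** *On the sphere $\|e\|=\rho$ we have $U(e)\ge\psi(\rho)$. Moreover, $\min U\ge0$ and the minimizers of $U$ are bounded as $N\to\infty$.*

*Proof:* Let $B$ be the set of $i\in S$ with $-b_ih_{\tau,i}\ge1+|x_{o,i}|\sqrt H/\rho$, so that $|B|/k=\pi(\rho)$. Put $\mu=k^{-1}\sum_B|x_{o,i}|$ and $\chi=\min(1,\tau)$. Then
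$$\tau Q(e)\ge-\chi\langle b1_B,e\rangle-\chi\mu,$$
$$\|h_\tau+\chi b1_B\|^2\le H-2\chi\mu\sqrt H/\rho-\chi\pi(\rho).$$
Apply (2) with $\theta=\tau$, the Cauchy–Schwarz inequality, and $\sqrt{H-u}\le\sqrt H-u/(2\sqrt H)$. On the sphere this gives
$$\tau\hat U(e)\ge\frac{\chi\rho\,\pi(\rho)}{2\sqrt H}.$$
Since $\chi/\tau\ge H^{-1/2}$, the first claim follows.

As $\psi(R)>U(0)$ for large $R$, convexity confines the minimizers to a ball. On that ball, (3) with $\theta=\tau$ gives $U\ge0$. ∎

**Lemma IV.3.** *Let $0<\rho\le a$ and $\lambda>0$. There is $\theta>\tau$ with*
$$\lambda H=\rho\theta\big(\sqrt H-D(\theta)/\ell(\theta)\big), \tag{5}$$
*and there is a vector $p_\rho$ with $\|p_\rho\|\le\rho$, $\beta(p_\rho)\ge\rho/\omega$ and*
$$U(p_\rho)\le V(\rho,\theta)+\rho q(\rho)\le\omega^5\lambda^2/\rho+\rho q(\rho).$$
*In particular, $\|p_\rho+\rho b\|^2\le2(1-1/\omega)$.*

*Proof:* The right side of (5) vanishes at $\tau$ and tends to infinity with $\theta$, so a solution exists. Let $p_\rho$ minimize $U$ on the convex set $\{\|e\|\le\rho,\ \beta(e)\ge\rho/\omega\}$.

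The vector $e=\rho h_\theta/\|h_\theta\|$ lies in this set, because $(\theta/\ell)'=D/\ell^3>0$. By (5), it gives equality in (2). Thus $\hat U(e)=V(\rho,\theta)+Q(e)$.

On $S$, the limiting law of $-b_ie_i$ is that of $\rho(\theta+Z)/\ell$, independently of $X$. This variable has mean at most $\rho$, standard deviation at most $\rho/\sqrt H$, and second moment at most $\rho^2$. Let $\phi$ be the normal density. Since $\mathbb E(Z-z)_+\le\phi(z)$ for $z\ge0$,
$$Q(e)\le2\,\mathbb E(\rho+\rho Z/\sqrt H-a)_++2\Delta\rho\le\rho q(\rho).$$

It remains to bound $V$. Put $c=\omega^2\lambda/\rho$ and $d=\theta-\tau$. If $c>1$, then $V\le\lambda\omega^2/2\le\omega^5\lambda^2/\rho$. If $c\le1$, use (1) and $\tau^{-2}-\theta^{-2}\le2d/(\tau^2\theta)$ to get
$$V\le\frac\rho\theta\Big(cd-\sqrt{H+d^2}+\sqrt H\Big)\le\frac\rho\theta\sqrt H\big(1-\sqrt{1-c^2}\big)\le\rho\omega c^2 .$$
The middle step is the Cauchy–Schwarz inequality. The last expression equals $\omega^5\lambda^2/\rho$. ∎

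**Lemma IV.4.** *Assume $\omega\le2$ and set $Y=\omega\beta$. If $e,e'$ lie in the unit ball and $U(e),U(e')\le w$, then*
$$\big|\,\|e\|-Y(e)\big|\le2\sqrt w,\qquad\big|\,\|e-e'\|-|Y(e)-Y(e')|\,\big|\le7w^{1/4}.$$

*Proof:* Let $u=h_\tau/\sqrt H$, so that $\|u\|=Y(u)=1$. By (2), on the unit ball,
$$(Y(e)-\|e\|)^2\le\omega^2\big\|e-\|e\|u\big\|^2=2\omega^2\|e\|\big(\|e\|-\langle u,e\rangle\big)\le4\hat U(e).$$
The same bound holds with $U$, which proves the first claim.

It follows that $|\,\|\cdot\|^2-Y^2|\le6\sqrt w$ at $e$, at $e'$ and, by convexity, at their midpoint. The parallelogram identity then gives
$$\big|\,\|e-e'\|^2-(Y(e)-Y(e'))^2\big|\le48\sqrt w,$$
which implies the second claim. ∎

### C. Upper bounds

Let $W=U-\min U$, so that $0\le W\le U$. Set $c_0=0$ and $v^0=e^0$. For $t\ge1$ define:

- for IST, $c_t=2s\lambda t$ and $v^t=e^t$;
- for FISTA, $c_t=2s\lambda\zeta_t^2$ and $v^t=e^{t-1}+\zeta_t(e^t-e^{t-1})$, where $\zeta_t=(t+1)/2$.

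In both cases $e^t$ is a convex combination of $v^0,\dots,v^t$, and $c_{t+1}\le3c_t$ for $t\ge1$. We use the standard energy of [3], [13], centered at an arbitrary point:
$$E_t(p)=c_tW(e^t)+\|v^t-p\|^2 .$$

**Lemma IV.5.** *For all $p$ and $t\ge t'$, we have $E_t(p)\le E_{t'}(p)+2c_tW(p)$.*

*Proof:* If a proximal gradient step maps the error $z$ to $z^+$, then [3, Lemma 2.3] gives, for all $w$,
$$2s\lambda\big(U(z^+)-U(w)\big)\le\|z-w\|^2-\|z^+-w\|^2. \tag{6}$$
For IST, taking $w=e^t$ shows that $W(e^t)$ is non-increasing. Taking $w=p$ then gives $E_{t+1}(p)\le E_t(p)+2s\lambda W(p)$.

For FISTA, take $w=(1-1/\zeta_{t+1})e^t+p/\zeta_{t+1}$ and multiply (6) by $\zeta_{t+1}^2$. The right side becomes $\|v^t-p\|^2-\|v^{t+1}-p\|^2$. Convexity and $2s\lambda(\zeta_{t+1}^2-\zeta_{t+1})\le c_t$ give
$$E_{t+1}(p)\le E_t(p)+2s\lambda\zeta_{t+1}W(p).$$
Summing over $t$ finishes both cases. ∎

In particular, for $\|p\|\le1$,
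$$U(e^t)\le4/c_t+2U(p). \tag{7}$$

**Lemma IV.6.** *Suppose that $\|p\|<\rho\le1$ and $U(p)\le\psi(\rho)/4$. Then $\|e^t\|<\rho$ whenever $c_t\ge10/\psi(\rho)$.*

*Proof:* By (7) and convexity, $U\le0.9\,\psi(\rho)$ on the segment from $p$ to $e^t$. By Lemma IV.2, this segment cannot meet the sphere of radius $\rho$. ∎

*Proof of Theorem III.1 for IST and FISTA:* If $\gamma=0$, take $p=0$ and $\lambda=\psi(r)/(2\omega^2)$.

If $\gamma>0$, take
$$\rho'=\frac r{240H},\qquad p=p_{\rho'},\qquad\lambda^2=\frac{\rho'\psi(r)}{8\omega^5}.$$
Here $\Gamma(\rho')\ge4\Gamma(r)$ and $\Gamma(r)\ge(\gamma-o(1))\Lambda$. So eventually $e^{-\Gamma(\rho')}\le\pi(r)$. Hence $q(\rho')\le15\pi(r)$, which means $\rho'q(\rho')\le\psi(r)/8$.

In both cases $U(p)\le\psi(r)/4$, and (4) gives $\lambda\psi(r)\gtrsim K^{-3/2}$. Lemma IV.6 yields
$$T_{\rm IST}\le\frac5{s\lambda\psi(r)},\qquad T_{\rm FISTA}\le\Big(\frac{20}{s\lambda\psi(r)}\Big)^{1/2}. \qquad∎$$

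*Note:* For Gaussian $G$ and fixed $\delta$, $\psi(r)$ is at least a constant times $\alpha$. The choice $p=0$ then gives $T_{\rm IST}=O(\alpha^{-2})$ and $T_{\rm FISTA}=O(\alpha^{-1})$.

### D. Calibration of λ

**Lemma IV.7.** *In either regime, suppose that $\gamma>0$. Every $\lambda$ for which IST or FISTA has $t(\alpha)<\infty$ satisfies $\lambda\lesssim K^{-1/2}$.*

*Proof:* Fix a small $\xi>0$. Put $\rho=(1+\xi)\sqrt\alpha$ and $\rho'=(1+2\xi)\sqrt\alpha$, so that eventually $\rho'\le a$. Let $\theta$ solve (5) at $\rho'$, and set $\kappa=\rho'q(\rho')/(\rho'-\rho)$. Eventually $\kappa\le1/(4H)$.

Suppose that $(\ell(\theta)-\sqrt H)/\theta>\kappa$. By (3) and Lemma IV.3, $U$ exceeds $U(p_{\rho'})$ by a positive constant throughout the ball of radius $\rho$. Lemma IV.5, centered at a minimizer, gives $W(e^t)=O(1/c_t)$ uniformly in $N$. Thus $\|e^t\|>\rho$ for every large $t$, and $t(\alpha)=\infty$.

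We may therefore assume the opposite inequality. With $d=\theta-\tau$, (1) gives
$$\frac{\sqrt{H+d^2}-\sqrt H}{\tau+d}\le\kappa .$$
The left side increases with $d$. For $0<d\le1$ it exceeds $d^2/(4H)$, because $\tau+1\le\sqrt{2H}$. Hence $d<1$ and $d^2\le4H\kappa$. Now (5) and (1) give
$$\lambda\le\theta^2\ell'(\theta)/H\le2d\sqrt H\le4H\sqrt\kappa .$$
As $\xi\to0$, the exponential rate of $\kappa$ tends to that of $1/K$. ∎

In the next two subsections $\lambda$ satisfies this bound. In particular, $c_1\le1$.

### E. Heavy undersampling

The idea is to move the center of the energy along the valley. The upper bound of Lemma IV.6 forces the iterates to keep up with the center, so each move adds little energy. The energy then stays small, and this prevents the iterates from running ahead.

*Proof of Theorem III.2 for IST and FISTA:* Put $\rho_*=1/(1+\sqrt\gamma)$, so that $\sqrt\alpha\le\rho_*<1$. Fix a small $\xi>0$ and let $\rho_j=1-j\xi$. Choose $J$ with
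$$\rho_*+3\sqrt\xi\le\rho_J\le\rho_*+4\sqrt\xi .$$
For $1\le j\le J$, write $p_j=p_{\rho_j}$ and $\nu_j=(1/\rho_j-1)^2$. Then $0<\nu_1<\dots<\nu_J<\gamma$. Lemmas IV.3 and IV.7, together with (4), give
$$U(p_j)\lesssim\delta^{\nu_j}\lesssim\psi(\rho_j),\qquad\|p_j+\rho_jb\|=o(1). \tag{8}$$
Here $o(1)$ refers to $\delta\to0$ with $\xi$ fixed.

Set $t_0=0$. For $1\le j\le J-2$, let $t_j$ be the first time at which $\beta(v^t)\le\rho_j$. These times are non-decreasing in $j$.

By (8), Lemma IV.6 applies with $\rho=\rho_j$ and $p=p_J$. So $\beta(e^t)\le\|e^t\|<\rho_j$ at some time with $c_t\le30/\psi(\rho_j)$. Since $e^t$ is a convex combination of $v^0,\dots,v^t$, the time $t_j$ is no later than this. Therefore
$$c_{t_j}W(p_{j+1})\lesssim\delta^{\nu_{j+1}-\nu_j},\quad\text{and so}\quad c_{t_j}W(p_{j+1})=o(1). \tag{9}$$

Use the center $p_{j+1}$ on the interval $[t_{j-1},t_j]$, and the center $p_J$ from time $t_{J-2}$ on. Since $\|x_o-b\|^2=\Delta$, the initial energy is $E_0(p_2)=4\xi^2+o(1)$. By (9) and Lemma IV.5, the energy grows by $o(1)$ on each interval.

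At time $t_j$ we change the center. The vector $v^{t_j}$ is bounded by induction, so (8) gives
$$E_{t_j}(p_{j+2})-E_{t_j}(p_{j+1})=\xi\big(2\beta(v^{t_j})-2\rho_j+3\xi\big)+o(1)\le3\xi^2+o(1).$$
Up to and including the last change, the energy is therefore at most
$$(3J-2)\xi^2+o(1)\le3\xi .$$

Let $w\approx\delta^{\nu_J}$ be a deterministic upper bound on $W(p_J)$. By Lemma IV.5, the energy remains at most $4\xi$ as long as $2c_tw\le\xi$. At all these times $v^t$ is within $2\sqrt\xi$ of one of the centers. Hence
$$\beta(v^t)\ge\rho_J/\omega-2\sqrt\xi\ge\sqrt\alpha+\tfrac12\sqrt\xi .$$
The same bound holds for the convex combination $e^t$, and so $\mathrm{err}_t>\alpha$.

It follows that $c_{t(\alpha)}\gtrsim\delta^{-\nu_J}$. Letting $\xi\to0$ gives $c_{t(\alpha)}\gtrsim K$. Since $\lambda\lesssim K^{-1/2}$, we obtain
$$sT_{\rm IST}\gtrsim K^{3/2},\qquad sT_{\rm FISTA}^2\gtrsim K^{3/2}.$$
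As $s\approx\delta$, these bounds match Theorem III.1. ∎

### F. High accuracy

*Proof of Theorem III.3(i) for IST and FISTA:* Let $P$ be the orthogonal projection onto $\ker A$. The gradient step does not change $Px$. Thresholding moves each coordinate by at most $s\lambda$, and the momentum coefficient has absolute value at most one. Summing the increments gives $\|Px^t\|\le c_t/\sqrt{\epsilon_c}$.

By rotational invariance, $\|Px_o\|^2=(1-\delta)(1-\Delta)$. So $\mathrm{err}_t>\alpha$ until $c_t$ exceeds a positive constant. Lemma IV.7 completes the proof. ∎

*Proof of Theorem III.3(ii):* Let $\rho_j=20/j$. For $j\ge21$ put
$$p_j=p_{\rho_j},\qquad w_j=2e^{-\Gamma(\rho_j)}=2e^{-H(j-20)^2/800}.$$
Let $C$ be a sufficiently large absolute constant. We choose $\delta_*$ so that, for $\delta\le\delta_*$ and all $j\ge21$,
$$2\Big(1-\frac1\omega\Big)\le\frac1{400},\qquad Cw_j^{1/4}\le\frac{\rho_j-\rho_{j+1}}2,\qquad\psi(\rho_{j-1})>2w_j. \tag{10}$$
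The first two conditions clearly hold when $H$ is large. For the third, large $H$ gives
$$\pi(\rho_{j-1})\ge\mathbb P\Big(Z\ge\tfrac{\sqrt H(j-21)}{20}+2\Big)\ge\phi\Big(\tfrac{\sqrt H(j-20.5)}{20}\Big)\ge\frac{w_j}6\,e^{H(j-20.25)/800}.$$
The last factor dominates $Hj$ uniformly in $j\ge21$.

Fix $\xi\in(0,1)$, and let $J$ be the last index with $\Gamma(\rho_J)\le(1-\xi)\gamma/\alpha$. Then $J$ is of order $\alpha^{-1/2}$. Since $\gamma\le H/2$,
$$w_J\approx K^{-(1-\xi)},\qquad\rho_J^2\ge(1-o(1))\frac{\alpha}{1-\xi}. \tag{11}$$
For small $\alpha$, Lemmas IV.3 and IV.7 give $U(p_j)<w_j$ for all $21\le j\le J$.

Set $t_{20}=0$, and let $t_j$ be the first time at which $U(e^t)\le2w_j$. These times are non-decreasing in $j$, and Lemma IV.5 bounds them independently of $N$. We claim that
$$d_j:=\|e^{t_{j-1}}-p_j\|\le\rho_{j-3}-\rho_j,\qquad21\le j\le J. \tag{12}$$
For $j=21$, the left side is at most $\sqrt\Delta+\frac1{21}+\frac1{20}$, so (12) holds for small $\alpha$.

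Assume (12) for some $j<J$, and write $e=e^{t_j}$. By (6), the distance to $p_j$ does not increase between $t_{j-1}$ and $t_j$, except possibly in the last step. In that step its square grows by at most $w_j$. Thus $\|e-p_j\|\le d_j+\sqrt{w_j}$.

By (10), Lemma IV.2 and convexity along the segment from $p_j$ to $e$, we also have $\|e\|<\rho_{j-1}\le1$. Lemma IV.4 now applies to $e$, $p_j$ and $p_{j+1}$. Up to errors $O(w_j^{1/4})$ with absolute constants, it gives
$$Y(p_j)=\rho_j,\qquad Y(p_{j+1})=\rho_{j+1},\qquad\rho_j-d_j\le Y(e)\le\rho_{j-1}.$$
A further application gives
$$d_{j+1}\le\max\{\rho_{j-1}-\rho_{j+1},\ d_j-(\rho_j-\rho_{j+1})\}+Cw_j^{1/4}.$$
For $j\ge21$ we have $\rho_{j-3}-\rho_{j-2}\le\frac32(\rho_j-\rho_{j+1})$. Together with (10), this bounds the right side by $\rho_{j-2}-\rho_{j+1}$ and proves (12).

Now let $t$ be the first time at which $c_t\ge J^{-4}/w_J$. For large $J$, (7) gives $U(e^t)\le6J^4w_J<2w_{J-1}$, so $t\ge t_{J-1}$. Summing (6) from $t_{J-1}$ to $t$ gives
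$$\|e^t-p_J\|^2\le d_J^2+c_tw_J=O(J^{-4}).$$
Lemma IV.4 gives $\|p_J\|\ge\rho_J-2\sqrt{w_J}$. Hence $\|e^t\|\ge\rho_J(1-O(1/J))$, which exceeds $\sqrt\alpha$ by (11).

Therefore $t(\alpha)\ge t\gtrsim K^{1-\xi}/\lambda\gtrsim K^{3/2-\xi}$. Let $\xi\to0$ and combine with Theorem III.1. ∎

### G. AMP

It remains to prove the statements about AMP. Let $R_t$ be the limit of $\|e^t\|^2$. State evolution [4], [5] gives $R_0=1-\Delta$ and
$$R_{t+1}=\frac{R_t}{H}\Big(m(\theta)-\mathbb E\,\varrho\big(|X|\sqrt{H/R_t}\big)\Big),$$
where
$$\varrho(\mu)=1+\theta^2-\mathbb E\big(\eta(\mu+Z;\theta)-\mu\big)^2 .$$
The map $R_t\mapsto R_{t+1}$ is non-decreasing [1], [4]. Stein's unbiased risk formula gives
$$2\,\mathbb P(|\mu+Z|\le\theta)\le\varrho(\mu)\le(2+\theta^2)\,\mathbb P(|\mu+Z|\le\theta).$$

*Upper bound:* Take $\theta=\tau$, so that $R_t$ is non-increasing. Log-concavity of the normal tail gives
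$$\mathbb P(|\mu+Z|\le\tau)\ge\mathbb P(|Z|\le\tau)\,\mathbb P(Z\ge\mu-\tau).$$
While $R_t\ge r^2$, it follows that $R_{t+1}/R_t\le1-2\mathbb P(|Z|\le\tau)\pi(r)/H$. Hence
$$T_{\rm AMP}\le1+\frac{H\log(1/\alpha)}{2\mathbb P(|Z|\le\tau)\,\pi(r)}\lesssim K .$$
For Gaussian $G$ and fixed $\delta$, this bound is $O(\alpha^{-1/2}\log(1/\alpha))$.

*Lower bound:* Suppose that $\gamma>0$. Let $\rho=(1+\xi)\sqrt\alpha<a$, and consider the map at a value $R_t\le\rho^2$.

If $\theta\le\sqrt H$, then $m(\theta)\ge H$ and $\mathbb E\varrho\le(2+H)q(\rho)/2\le2Hq(\rho)$.

If $\theta>\sqrt H$, the bias at any $\mu\ge a\sqrt H/\rho$ has magnitude at least
$$\mathbb E\min(\mu,\sqrt H-Z)\ge\sqrt H-\tfrac12e^{-\Gamma(\rho)}.$$
The squared bias alone then gives $R_{t+1}/R_t\ge(1-\Delta)(1-e^{-\Gamma(\rho)})$.

In both cases $R_{t+1}/R_t\ge1-2q(\rho)$. By monotonicity, $R_t\ge\rho^2(1-2q(\rho))^t$ for every $t$ and $\theta$. Hence $T_{\rm AMP}\gtrsim1/q(\rho)$. Letting $\xi\to0$ gives $T_{\rm AMP}\gtrsim K$. ∎

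## V. Conclusion

We studied the tuned running times of AMP, IST and FISTA on noiseless Gaussian problems near the phase transition. Under heavy undersampling we found their exact exponents on constant amplitude signals. At critical sparsity, these exponents are strictly larger than those of any other fixed amplitude distribution. At fixed undersampling and critical sparsity, constant amplitude signals require a number of iterations exponential in $1/\alpha$.

At fixed $\delta$, the exact exponent remains open for FISTA, and for IST when $\delta>\delta_*$. Our bounds determine both within a factor of three. The lower bounds concern fixed $\lambda$ and a constant step, and do not cover continuation, restarts or long steps.

## References

[1] A. Maleki and R. Baraniuk. Least favorable compressed sensing problems for first order methods. *Proc. IEEE ISIT*, 2011.

[2] I. Daubechies, M. Defrise, and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.*, 57:1413–1457, 2004.

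[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1):183–202, 2009.

[4] D. L. Donoho, A. Maleki, and A. Montanari. Message passing algorithms for compressed sensing. *Proc. Natl. Acad. Sci.*, 106(45):18914–18919, 2009.

[5] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 57(2):764–785, 2011.

[6] S. Oymak, B. Recht, and M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. arXiv:1507.04793.

[7] V. Roulet, N. Boumal, and A. d'Aspremont. Computational complexity versus statistical performance on sparse recovery problems. arXiv:1506.03295.

[8] M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. arXiv:2002.12903.

[9] K. Mimura. Generating functional analysis of iterative algorithms for compressed sensing. arXiv:1106.0086.

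[10] M. Ramezanali, P. P. Mitra, and A. M. Sengupta. Critical behavior and universality classes for an algorithmic phase transition in sparse reconstruction. arXiv:1509.08995.

[11] H. Weng, A. Maleki, and L. Zheng. Overcoming the limitations of phase transition by higher order analysis of regularization techniques. *Ann. Statist.*, 46(6A), 2018.

[12] C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *Proc. COLT*, 2015.

[13] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *J. Mach. Learn. Res.*, 17, 2016.
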